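\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the convergence rate of Jahn's modified discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mildly ill-posed linear equation is to be solved by spectral cut-off from repeated, independent and unbiased measurements of its right hand side. Jahn chose the truncation level by a discrepancy principle with weights built from sample variances. He obtained the optimal rate in probability under H\"older source conditions, up to a small loss in the exponent and a discretisation error, for noise whose components have polynomially decaying, summable variances and bounded kurtosis. We give a short, self-contained proof of this theorem. It rests on one deterministic comparison of the stopping index with an a priori truncation level. Under the same assumptions it also gives a polynomial bound for the failure probability, uniformly over the source set.
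\end{abstract}

\section{Introduction}

Consider the equation $K\hat{x}=\hat{y}$ for a compact operator $K:\mathcal{X}\to\mathcal{Y}$ with dense range between infinite-dimensional real Hilbert spaces. In place of $\hat{y}$ one observes i.i.d.\ random elements $Y_1,\dots,Y_n$ of $\mathcal{Y}$ with expectation $\hat{y}$, whose law is unknown. The sample provides both an approximation of the data,
\[
\bar{Y}_n:=\frac1n\sum_{i=1}^nY_i,
\]
and, through its empirical variance, an estimate of the error of that approximation.

Harrach, Jahn and Potthast \cite{HJP} analysed the discrepancy principle \cite{Morozov} with these two inputs and essentially recovered, in probability, the rates of the deterministic theory. Random noise often admits faster rates, and weighting the residual is a known way to reach them, see \cite{BM,LM}. Jahn \cite{Jahn} computed the weights from the sample itself. His main theorem states that the resulting rule adapts almost optimally to both the smoothness of $\hat{x}$ and the decay of the noise, up to a discretisation error. The proof takes several pages, and we know of no other. Its principal obstacle is that the weights, the threshold and the residual all depend on the same sample. The purpose of this note is to prove the theorem by a short and elementary argument.

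Let $(\sigma_j,u_j,v_j)_{j\in\N}$ be a singular system of $K$. Thus $\sigma_1\ge\sigma_2\ge\dots>0$ and $Kv_j=\sigma_ju_j$, with orthonormal bases $(u_j)$ of $\mathcal{Y}$ and $(v_j)$ of $\mathcal{N}(K)^\perp$. The spectral cut-off estimators and the variances of the components are
\[
\bar{X}^n_k:=\sum_{j=1}^k\frac{(\bar{Y}_n,u_j)}{\sigma_j}\,v_j\quad(k\ge0),
\qquad
\tau_j^2:=\E\big[(Y_1-\hat{y},u_j)^2\big].
\]

Section \ref{sec:2} contains the rule, the theorem and a comparison with earlier arguments. The proof is given in Section \ref{sec:3}, and Section \ref{sec:4} closes with a few comments.

\section{Main results}\label{sec:2}

Smoothness is measured by the H\"older source sets
\[
\mathcal{X}_{\nu,\rho}:=\big\{(K^*K)^{\nu/2}\xi~:~\xi\in\mathcal{X},\ \|\xi\|\le\rho\big\},\qquad\nu,\rho>0.
\]
As in \cite{Jahn}, we assume that there are exponents $q>p-1>0$ and positive constants $c_q,C_q,C_p,C$ with
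\begin{equation}\label{eq:ass}
c_qj^{-q}\le\sigma_j^2\le C_qj^{-q},\qquad
0<\tau_j^2\le C_pj^{-p},\qquad
\frac{\E\big[(Y_1-\hat{y},u_j)^4\big]}{\tau_j^4}\le C
\end{equation}
for all $j\in\N$. Positivity of $\tau_j$ is implicit in \cite{Jahn}, where the same quotient is formed. Different components of one measurement may be dependent.

Algorithm \ref{alg} is the rule of \cite{Jahn}. If some $s_{j,n}$ vanishes, any convention may be used to define $k_n$, since this outcome belongs to the exceptional event in the proof.

\begin{algorithm}[ht]
\caption{Jahn's modified discrepancy principle, with parameters $\varepsilon_1,\varepsilon_2$}\label{alg}
\begin{algorithmic}[1]
\STATE With $m_n:=\lfloor n^{1-\varepsilon_1}\rfloor$, compute
\[
s_{j,n}^2:=\frac1{n-1}\sum_{i=1}^n(Y_i-\bar{Y}_n,u_j)^2\quad(j\le m_n),\qquad T_n:=\sum_{j=1}^{m_n}s_{j,n}^2.
\]
\STATE Define positive weights by
\[
d_{1,n}^2:=\min\left(\frac{T_n}{s_{1,n}^2},\frac1{\sigma_1^2}\right),\qquad
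d_{j,n}^2:=\min\left(\frac{T_n\,j^{-1-\varepsilon_2}}{s_{j,n}^2},\frac{\sigma_{j-1}^2}{\sigma_j^2}d_{j-1,n}^2\right)\quad(2\le j\le m_n).
\]
\STATE With $\delta_n:=\big(\frac1n\sum_{j=1}^{m_n}d_{j,n}^2s_{j,n}^2\big)^{1/2}$, return
\[
k_n:=\min\Big\{0\le k\le m_n~:~\sum_{j=k+1}^{m_n}d_{j,n}^2(\bar{Y}_n,u_j)^2\le\delta_n^2\Big\}.
\]
\end{algorithmic}
\end{algorithm}

To state the rate, put
\begin{equation}\label{eq:t}
\beta:=q+1+\varepsilon_2-p,\qquad
t_n:=\min\Big((\rho^2n)^{\frac1{q\nu+\beta}},\,n^{1-\varepsilon_1}\Big),\qquad
r_n:=\rho\,t_n^{-q\nu/2}.
\end{equation}
Written out, this is
\begin{equation}\label{eq:r}
r_n=\max\left(\rho^{\frac{q+1+\varepsilon_2-p}{(\nu+1)q+1+\varepsilon_2-p}}\left(\frac1{\sqrt n}\right)^{\frac{\nu}{\nu+1-\frac{p-1-\varepsilon_2}{q}}},\ \rho\left(\frac1{\sqrt n}\right)^{(1-\varepsilon_1)q\nu}\right).
\end{equation}

\begin{theorem}\label{thm}
Let $\nu,\rho>0$ and $\hat{x}\in\mathcal{X}_{\nu,\rho}$. Let $Y_1,Y_2,\dots$ be i.i.d.\ with $\E[Y_1]=\hat{y}=K\hat{x}$, and suppose that \eqref{eq:ass} holds with $q>p-1>0$. Let $k_n$ be the output of Algorithm \ref{alg} for $0<\varepsilon_1<1$ and $\varepsilon_2>0$. Then for all $n\ge3$
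\begin{equation}\label{eq:main}
\Prob\left(\|\bar{X}^n_{k_n}-\hat{x}\|\le Lr_n\right)\ge1-M\left(n^{-\varepsilon_1}+t_n^{-\varepsilon_2}\right),
\end{equation}
where $L$ and $M$ depend only on $q,p,c_q,C_q,C_p,C,\tau_1,\nu$ and $\varepsilon_2$. In particular, the probability tends to $1$ as $n\to\infty$.
\end{theorem}

The last assertion is the main result of \cite{Jahn}, Theorem 2.3 there. The finite-sample bound \eqref{eq:main}, which is uniform over $\mathcal{X}_{\nu,\rho}$, is a by-product of our proof. The restriction $\varepsilon_2<\min(1,p-1)$ made in \cite{Jahn} is not needed. The second entry of \eqref{eq:r} is the cost of using only $m_n$ components. The first entry, taken at $\varepsilon_2=0$, has the optimal order in $n$ for spectral cut-off when $\tau_j^2\asymp j^{-p}$, see \cite[Theorem 2.1]{Jahn}.

\begin{remark}
Two details of the arXiv version of \cite{Jahn}, whose numbering we follow, should be pointed out.

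First, in formula (2.6) there the exponent $(1-\varepsilon_1)q\nu$ carries a minus sign, so that the bound diverges. This is a misprint, as (3.16) there shows. We prove the intended bound, which implies the printed one.

Second, the first inequality of (3.5) there would require $d_j\sigma_j\ge1$ for the limits $d_j$ of the weights, whereas $d_j\sigma_j\le1$. That step can be repaired, with another constant, by the lower bound $d_j\sigma_j\ge cj^{-\beta/2}$, which follows in the same way as \eqref{eq:unroll} below.
\end{remark}

The proof in \cite{Jahn} passes to deterministic limits of the weights and of the normalised threshold, transfers the source condition to the limiting rescaled operator, and applies H\"older's inequality. It then treats two classes of solutions separately. If $\hat{x}$ has infinitely many nonzero coefficients, it shows that $k_n\to\infty$ in order to control the noise in the residual at the random index $k_n$. The other solutions require a second argument with a larger smoothness exponent.

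None of these steps occurs here. We compare $k_n$ with the deterministic level $N=\lfloor t_n\rfloor$. If the rule stops before $N$, the stopping criterion bounds the signal that was lost. If it stops after $N$, the failure of the criterion at $k_n-1$ shows that the additional noise is at most the approximation error at $N$. This comparison holds for every realisation in which the weighted noise beyond $N$ is small, so the dependence between weights and data does no harm.

The ingredients have precedents. Comparison with a deterministic index is familiar from Lepskii's method \cite{Lepskii}, and Blanchard, Hoffmann and Rei{\ss} \cite{BHR} use it for residual-based stopping. Bounding the propagated noise by the approximation error, through the last violated criterion, appears for an unweighted rule under white noise in \cite[Proposition 3.3]{JahnWhite}; see \cite{JahnOracle} for related oracle inequalities. The use of Markov's inequality for the noise beyond a deterministic level follows \cite[Lemma 1]{HJP}, and the union bound for the sample variances is the one in \cite{Jahn}. Our contribution is to combine these ideas so that they apply directly to the empirical weights. No result of these papers is used in the proof.

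\section{Proofs}\label{sec:3}

Fix $n\ge3$ and drop the index $n$ from $m_n,s_{j,n},T_n,d_{j,n},\delta_n,t_n$ and $r_n$. The symbols $\lesssim$ and $\asymp$ hide positive deterministic constants that depend only on the quantities listed in Theorem \ref{thm}. Sequences are multiplied componentwise, and we write
\[
\|w\|_{(k,l]}:=\Big(\sum_{k<j\le l}w_j^2\Big)^{1/2},\qquad
\|w\|_{(k,\infty)}:=\Big(\sum_{j>k}w_j^2\Big)^{1/2},
\]
where empty sums are zero.

\subsection{Auxiliary results}

We first read off from the algorithm what is needed about the weights.

\begin{proposition}\label{prop}
Under the assumptions of Theorem \ref{thm}, the event
\[
\Omega:=\big\{|s_j^2-\tau_j^2|\le\tau_j^2/2\ \text{ for all }j\le m\big\}
\]
has probability at least $1-4Cn^{-\varepsilon_1}$. On $\Omega$ we have $\delta>0$, the numbers $a_j:=d_j\sigma_j$ are positive and nonincreasing, and
\begin{equation}\label{eq:weights}
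\frac{\delta^2}{a_j^2}\lesssim\frac{j^\beta}{n},\qquad
\frac{d_j^2}{\delta^2}\lesssim\frac{n}{\tau_j^2}\,j^{-1-\varepsilon_2}\qquad(j\le m).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $j$ and let $Z_i:=(Y_i-\hat{y},u_j)$. Then
\[
s_j^2-\tau_j^2=\frac1n\sum_{i}(Z_i^2-\tau_j^2)-\frac{2}{n(n-1)}\sum_{i<l}Z_iZ_l.
\]
All summands are centred and pairwise uncorrelated, so
\[
\E\big[(s_j^2-\tau_j^2)^2\big]=\frac{\E[Z_1^4]-\tau_j^4}{n}+\frac{2\tau_j^4}{n(n-1)}\le\frac{C\tau_j^4}{n}.
\]
Chebyshev's inequality and a union bound give $\Prob(\Omega^c)\le4Cm/n\le4Cn^{-\varepsilon_1}$.

On $\Omega$ we have $s_j^2\asymp\tau_j^2$ for $j\le m$, and hence $s_1^2\asymp T\asymp1$, because $p>1$. With $a_0:=1$, the recursion for the weights reads $a_j^2=\min\big(T\sigma_j^2j^{-1-\varepsilon_2}/s_j^2,\,a_{j-1}^2\big)$. Thus $(a_j)$ is positive and nonincreasing, and by \eqref{eq:ass} and $\beta>0$,
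\begin{equation}\label{eq:unroll}
a_j^{-2}=\max\left(1,\ \max_{i\le j}\frac{i^{1+\varepsilon_2}s_i^2}{T\sigma_i^2}\right)\lesssim j^\beta.
\end{equation}
Moreover $d_j^2s_j^2\le Tj^{-1-\varepsilon_2}$. This gives $d_j^2\lesssim j^{-1-\varepsilon_2}/\tau_j^2$ and
\[
\min\big(T,s_1^2/\sigma_1^2\big)=d_1^2s_1^2\le n\delta^2\le T\sum_{j=1}^\infty j^{-1-\varepsilon_2}.
\]
Therefore $\delta^2\asymp1/n$, and \eqref{eq:weights} follows.
\end{proof}

The comparison with a fixed level is deterministic. In the lemma, $x$ stands for the solution and $z$ for the propagated noise.

\begin{lemma}\label{lem}
Let $a_1\ge\dots\ge a_m>0$, $\delta>0$, $x\in\ell^2$ and $z\in\R^m$. Let $k$ be the least index in $\{0,\dots,m\}$ with $\|a(x+z)\|_{(k,m]}\le\delta$. If $N\in\{1,\dots,m\}$ satisfies $\|az\|_{(N,m]}\le\delta/2$, then
\[
\|z\|_{(0,k]}+\|x\|_{(k,\infty)}\le2\|z\|_{(0,N]}+2\|x\|_{(N,\infty)}+\frac{\delta}{a_N}.
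\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
The left hand side exceeds $\|z\|_{(0,N]}+\|x\|_{(N,\infty)}$ by at most $\|x\|_{(k,N]}$ if $k\le N$, and by at most $\|z\|_{(N,k]}$ if $k>N$.

If $k\le N$, we use that the criterion holds at $k$:
\[
\|x\|_{(k,N]}\le\frac{\|a(x+z)\|_{(k,N]}}{a_N}+\|z\|_{(k,N]}\le\frac{\delta}{a_N}+\|z\|_{(0,N]}.
\]
If $k>N$, we use that it fails at $k-1\ge N$:
\[
\delta<\|ax\|_{(k-1,m]}+\|az\|_{(k-1,m]}\le a_k\|x\|_{(N,\infty)}+\frac\delta2.
\]
Hence $\|z\|_{(N,k]}\le\|az\|_{(N,k]}/a_k\le\delta/(2a_k)<\|x\|_{(N,\infty)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

We may assume $t\ge1$, since otherwise \eqref{eq:main} is trivial for $M\ge1$. Let $N:=\lfloor t\rfloor$. Then $t/2\le N\le t<N+1$, and \eqref{eq:t} gives
\begin{equation}\label{eq:balance}
1\le N\le m,\qquad \frac{t^\beta}{n}\le\rho^2t^{-q\nu}=r^2.
\end{equation}
Set $x_j:=(\hat{x},v_j)$ and $z_j:=(\bar{Y}_n-\hat{y},u_j)/\sigma_j$, so that $\E[\sigma_j^2z_j^2]=\tau_j^2/n$. The source condition yields
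\begin{equation}\label{eq:bias}
\|x\|_{(N,\infty)}\le\rho\,\sigma_{N+1}^\nu\lesssim r.
\end{equation}

We now bound the noise on either side of $N$. By $q-p>-1$ and \eqref{eq:balance},
\[
\E\|z\|_{(0,N]}^2\lesssim\frac1n\sum_{j=1}^Nj^{q-p}\lesssim\frac{t^{\beta-\varepsilon_2}}{n}\le t^{-\varepsilon_2}r^2.
\]
The second bound in \eqref{eq:weights} has a deterministic right hand side, so the expectation over $\Omega$ satisfies
\[
\E\left[\frac{\|az\|_{(N,m]}^2}{\delta^2}\,;\,\Omega\right]
\lesssim\sum_{j=N+1}^m\frac{n}{\tau_j^2}\,j^{-1-\varepsilon_2}\,\E[\sigma_j^2z_j^2]
=\sum_{j=N+1}^mj^{-1-\varepsilon_2}\lesssim t^{-\varepsilon_2}.
\]
By Markov's inequality and Proposition \ref{prop}, the event
\[
\Omega\cap\big\{\|z\|_{(0,N]}\le r\big\}\cap\big\{\|az\|_{(N,m]}\le\delta/2\big\}
\]
therefore has probability at least $1-M(n^{-\varepsilon_1}+t^{-\varepsilon_2})$ for a suitable $M\ge1$.

On this event Lemma \ref{lem} applies, and its index $k$ equals $k_n$ because $d_j(\bar{Y}_n,u_j)=a_j(x_j+z_j)$. Since $\hat{x}\in\mathcal{N}(K)^\perp$, we obtain
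\[
\|\bar{X}^n_{k_n}-\hat{x}\|\le\|z\|_{(0,k_n]}+\|x\|_{(k_n,\infty)}
\le2r+2\|x\|_{(N,\infty)}+\frac{\delta}{a_N}\lesssim r.
\]
The last step uses \eqref{eq:bias} and $\delta^2/a_N^2\lesssim N^\beta/n\le r^2$, which holds by \eqref{eq:weights} and \eqref{eq:balance}. This proves \eqref{eq:main}. The final assertion follows because $t_n\to\infty$. \qed

\section{Concluding remarks}\label{sec:4}

The proof uses three properties of the weights: the monotonicity of $d_{j,n}\sigma_j$ and the two one-sided bounds \eqref{eq:weights}. Any other weights and threshold that have these properties with probability tending to $1$ give the same rate under \eqref{eq:ass}, whether or not they converge. The fourth moments serve only to show that $\Omega$ is likely.

As in \cite{Jahn}, the result holds in probability, concerns mildly ill-posed problems and requires the singular system of $K$. We make no claim about the mean squared error. The algorithm is unchanged, so we refer to \cite[Section 4]{Jahn} for numerical experiments.

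\begin{thebibliography}{9}

\bibitem{BHR}
G.~Blanchard, M.~Hoffmann, and M.~Rei{\ss}.
Early stopping for statistical inverse problems via truncated SVD estimation.
{\em Electron. J. Stat.}, 12(2):3204--3231, 2018. arXiv:1710.07278.

\bibitem{BM}
G.~Blanchard and P.~Math\'e.
Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration.
{\em Inverse Problems}, 28(11):115011, 2012.

\bibitem{HJP}
B.~Harrach, T.~Jahn, and R.~Potthast.
Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution.
{\em Numer. Math.}, 145(3):581--603, 2020. Numbering as in arXiv:1811.06721.

\bibitem{Jahn}
T.~Jahn.
A modified discrepancy principle to attain optimal convergence rates under unknown noise.
{\em Inverse Problems}, 37(9):095008, 2021. Numbering as in arXiv:2103.03545.

\bibitem{JahnWhite}
T.~Jahn.
Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise.
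{\em Numer. Funct. Anal. Optim.}, 43(2):145--167, 2022. Numbering as in arXiv:2104.06184.

\bibitem{JahnOracle}
T.~Jahn.
A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems.
{\em Electron. Trans. Numer. Anal.}, 57:35--56, 2022. arXiv:2202.12596.

\bibitem{Lepskii}
O.~V. Lepskii.
On a problem of adaptive estimation in Gaussian white noise.
{\em Theory Probab. Appl.}, 35(3):454--466, 1991.

\bibitem{LM}
S.~Lu and P.~Math\'e.
Discrepancy based model selection in statistical inverse problems.
{\em J. Complexity}, 30(3):290--308, 2014.

\bibitem{Morozov}
V.~A. Morozov.
The error principle in the solution of operational equations by the regularization method.
{\em USSR Comput. Math. Math. Phys.}, 8(2):63--87, 1968.

\end{thebibliography}

\end{document}
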